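# Specificity without majority rules: generic identification of causal effects under finite-dimensional confounding

Claude

*Autonomous unpublished manuscript*

**Summary.** Causal specificity bounds the number of causes of each outcome and the number of effects of each treatment, without saying which effects are absent. Very loose bounds are known to permit a test, whereas identification has rested on majority rules. This paper shows that the loose bounds generically suffice for identification. There are $K$ continuous treatments and $P$ outcomes, the outcome models are smooth and nonparametric, and confounding acts through an unknown smooth $d$-dimensional index of the treatments. Suppose each outcome has at most $K-d-1$ causes and each treatment at most $P-d-1$ effects. For almost every such model, $d$ is the smallest dimension at which a model obeying these bounds fits the data, and all such fits of dimension $d$ give the true local causal effects. Under analyticity they also give the true effects of all joint interventions. Neither bound can be raised by one, and no valid pair of negative controls need exist. For a scalar index and a known graph, curvature gives an exact local criterion for identification. Finally, let treatments and outcomes be binary, with breadth at most a fraction $\rho<1$. The largest number $m$ of latent classes that can generically be overcome on all such graphs satisfies $\log m\sim\log K\log P/\log\{1/(1-\rho)\}$ as $K,P\to\infty$ with $\log K\asymp\log P$.

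**Keywords:** Generic identification; Hill's specificity; Multiple outcomes; Multiple treatments; Negative control; Unmeasured confounding

## 1. Introduction

Many observational studies record a long list of exposures and a long list of outcomes, all of which may share unmeasured causes. Hill (1965) suggested that an association confined to few exposures and few outcomes is more likely to be causal. This specificity criterion has met a standing objection: most exposures have many effects and most diseases have many causes (Rothman and Greenland, 2005).

Miao (2025) gave the criterion a formal basis by bounding the breadth of the causal effects. With $K$ treatments, $P$ outcomes and one confounder, his test allows an outcome to have as many as $K-2$ causes. His identification results ask for much more. Any two outcomes together must have fewer than $K/2$ causes, and each treatment fewer than $P/2$ effects. Related majority rules appear in Wang et al. (2017) and Miao et al. (2023), and the objection applies to all of them. Three questions remain: (i) how little specificity is needed for identification; (ii) whether the dimension of the confounder must be known; and (iii) how fast the confounder may grow with $K$ and $P$. The last two are raised at the end of Miao's paper.

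I answer these questions in the generic sense, that is, outside a null set of data-generating models. For continuous treatments and smooth confounding of dimension $d$, it is enough that each treatment leave $d+1$ outcomes unaffected and that each outcome be unaffected by $d+1$ treatments. The analyst need not know which they are, and $d$ is recovered as the smallest dimension that fits. The number $d+1$ is optimal on both sides. For $d=1$, the assumption that Miao uses for testing, imposed on every pair, therefore already gives generic identification.

The mechanism differs from voting among negative controls. Confounding is described by a function of all $K$ treatments, while a specific outcome model is a function of at most $K-1$ arguments. Functions of fewer arguments have too few Taylor coefficients to imitate a typical function of more.

Section 2 contains the main theorem, its sharpness and a consistent estimator. Section 3 describes the exceptional models for a scalar index and a known graph, and gives an explicit formula. Section 4 treats categorical treatments and answers question (iii) for binary data. Section 5 discusses the results. Proofs are in the supplementary material.

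## 2. Identification under loose specificity

### 2.1. Notation and model

Let $X=(X_1,\ldots,X_K)$ have a positive density on an open box $\Omega\subset\mathbb R^K$. Let $Y_p(x)$, $p=1,\ldots,P$, be the potential outcomes, with $Y_p=Y_p(X)$. I assume that

$$\theta_p(x,z):=E\{Y_p(x)\mid X=z\}=G_p\{x,\eta(z)\},\qquad x,z\in\Omega. \tag{1}$$

The *confounding index* $\eta:\Omega\to\mathbb R^d$ and the functions $G_p:\Omega\times\mathbb R^d\to\mathbb R$ are smooth and unknown. Dependence among treatments and among outcomes is unrestricted. Model (1) covers the following cases.

* The outcomes are $Y_p=g_p(X)+h_p(X)^{\mathrm T}U+\varepsilon_p$, with a confounder $U\in\mathbb R^d$ and exogenous errors. Here $\eta(X)=E(U\mid X)$. This includes the linear outcome model of Miao (2025).
* The outcomes are arbitrary functions of $(X,U,\varepsilon)$, with $\varepsilon$ independent of $(X,U)$, and the laws of $U$ given $X$ lie in some $d$-parameter family. The family need not be known. Examples are $U=\eta(X)+V$ with $V$ independent of $X$, and any $U$ with $d+1$ categories.
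* The treatments are unconfounded, but a unit is observed only if $V\le\eta(X)$, where $(V,\varepsilon)$ is independent of $X$. Then (1) holds among the observed units with $d=1$.

I call $(G,\eta)$ a *representation* of dimension $d$ of the regression function $\phi(x)=E(Y\mid X=x)=G\{x,\eta(x)\}$. Write $v$ for the second argument of $G$. Differentiation gives

$$\Gamma(x)=\beta(x)+\delta(x)\alpha(x), \tag{2}$$

where $\Gamma=(\partial\phi_p/\partial x_k)_{K\times P}$ and $\delta=(\partial\eta_j/\partial x_k)_{K\times d}$, while $\beta=(\partial G_p/\partial x_k)_{K\times P}$ and $\alpha=(\partial G_p/\partial v_j)_{d\times P}$ are evaluated at $(x,\eta(x))$. The entry $\beta_{kp}(x)$ is the *local causal effect* of $X_k$ on $Y_p$ among units with $X=x$, as in Altonji and Matzkin (2005). Only $\Gamma$ is observable.

### 2.2. The assumptions

Let $\mathcal X_p$ be the set of $k$ for which $G_p$ depends on $x_k$, and let $\mathcal Y_k=\{p:k\in\mathcal X_p\}$. These sets form the causal graph. I say that $X_k$ *spares* $Y_p$ if $k\notin\mathcal X_p$.

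**Assumption 1 (Loose specificity).** For all $p$ and $k$, $|\mathcal X_p|\le K-d-1$ and $|\mathcal Y_k|\le P-d-1$.

A representation is *specific* if it satisfies Assumption 1 with its own dimension. For $K=19$, $P=15$ and $d=1$, the dimensions of Miao's application, the assumption allows 17 causes per outcome and 13 effects per treatment. His identifying assumption allows 9 causes per pair of outcomes and 7 effects per treatment.

**Assumption 2 (No coincidence).** For Lebesgue-almost every $(x,v)$,

(i) the matrix $\partial G/\partial v$ has rank $d$;

(ii) for each $k$ and each nonzero $c\in\mathbb R^d$, the equality $\partial G_p/\partial x_k=c^{\mathrm T}\partial G_p/\partial v$ holds for at most $d$ outcomes $p$.

Part (ii) says that no treatment acts on $d+1$ outcomes exactly as a change in the confounder would. It is a version of the plurality rule of Guo et al. (2018).

Assumption 2 is generic. Take any smooth $G$ with $P\ge d$ and add to each $G_p$ a linear function of $(x_{\mathcal X_p},v)$. Fix $(x,v)$. For almost all coefficients, every $d\times d$ minor of $\partial G/\partial v$ is nonzero. So is every $(d+1)\times(d+1)$ minor obtained by appending the row $\partial G/\partial x_k$, provided that it involves an outcome in $\mathcal Y_k$. These properties imply (i) and (ii). By Fubini's theorem, Assumption 2 holds for almost all coefficients.

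### 2.3. Identification of causal effects

Genericity of the index is expressed by adding a polynomial to an arbitrary smooth function, as in the notion of prevalence (Hunt et al., 1992). "Almost every polynomial" refers to Lebesgue measure on its coefficients. Primes mark quantities that belong to a competing representation.

**Theorem 1 (Identification).** *Let $d\ge1$ and $r=dK$. Let $G$ and $\eta_0$ be of class $C^r$, and let $G$ satisfy Assumptions 1 and 2. For almost every polynomial map $\pi:\mathbb R^K\to\mathbb R^d$ of degree at most $r$, model (1) with $\eta=\eta_0+\pi$ has the following property. If $(G',\eta')$ is any specific $C^r$ representation of $\phi$ of dimension $d'\le d$, then*

*(a) $d'=d$;*

*(b) $\beta'(x)=\beta(x)$ for every $x\in\Omega$;*

*(c) $\theta'=\theta$ in a neighbourhood of $(x,x)$, for every $x$ in a dense open subset of $\Omega$;*

*(d) if $\theta(x,z)$ and $\theta'(x,z)$ are real analytic in $z$, then $\theta'=\theta$ on $\Omega\times\Omega$, so the two models give the same $E\{Y_p(x)\}$ for all $p$ and $x$.*

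Only the true model is generic. The competitor may have any graph allowed by Assumption 1 and need satisfy no rank condition. Part (d) covers interventions on all $K$ treatments at once. The restriction $d'\le d$ plays the same role as minimality of the order of a mixture: a treatment appended to the index can absorb all of its own effects.

The main step shows that specificity of causes alone determines the directions in which confounding moves the outcomes.

**Proposition 1.** *Let $r\ge1$, and let $G$ and $\eta_0$ be of class $C^r$. For almost every polynomial map $\pi$ of degree at most $r$, the following holds with $\eta=\eta_0+\pi$. Let $(G',\eta')$ be any $C^r$ representation of $\phi$, of any dimension $d'$, in which each outcome has at most $K^*$ causes. If*

$$\binom{r+K}{r}-1>(d'+1)\left\{\binom{r+K^*+d'}{r}-1\right\}, \tag{3}$$

*then the row space of $\alpha'(x)$ contains that of $\alpha(x)$ on a dense open subset of $\Omega$.*

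Theorem 1 uses the value $r=dK$ only through (3). A lower degree therefore suffices when the analyst imposes a tighter bound $K^*$. For large $K$, a linear perturbation permits $K^*$ of about $K/(d+1)$, a quadratic one about $K/(d+1)^{1/2}$, and one of degree $r$ about $K/(d+1)^{1/r}$.

The comparison of numbers of Taylor coefficients goes back to Hilbert's (1902) thirteenth problem. Identification through nonlinearity is familiar in control function models (Escanciano et al., 2016), where a first-stage regression supplies the index. Here there is no first stage, and both the index and the exclusion restrictions are unknown.

Theorem 1 also applies where proximal methods do not. Those methods need an outcome unaffected by both the treatment of interest and a negative control exposure (Miao et al., 2018). Yu et al. (2025) allow the valid exposures to be unknown. Wu et al. (2023) find proxies among the other variables by assuming conditional independence given the confounder, and Kang et al. (2023) obtain bounds from factor models.

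**Example 1.** Let $K=P=4$ and $d=1$. Let $X_1,X_2$ both affect $Y_1,Y_2$, and let $X_3,X_4$ both affect $Y_3,Y_4$. Assumption 1 holds. Every treatment that spares $Y_1$ affects every outcome spared by $X_1$, and likewise for the other pairs. Thus no active effect has a valid pair of negative controls, yet all are generically identified.

### 2.4. Sharpness of the bounds

Theorem 1 applies to every box, however small. This fails if either bound is raised by one.

**Theorem 2 (Sharpness).** *Let $d\ge1$ and $K,P\ge d+2$. Consider a $C^r$ model (1), $r\ge1$, whose only effect is that of $X_1$ on $Y_1$. Suppose that, at a point $x_0$, $\beta_{11}\ne0$, the first $d$ rows of $\delta$ are linearly independent, and so are the first $d$ columns of $\alpha$. On a sufficiently small box around $x_0$ there are two other $C^r$ models of dimension $d$, with the same law of $(X,Y)$, in which $X_1$ does not affect $Y_1$:*

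*(a) one satisfies Assumption 1 except that $Y_1$ may have $K-d$ causes;*

*(b) the other satisfies Assumption 1 except that $X_1$ may have $P-d$ effects.*

The hypotheses hold generically, so the failure cannot be removed by discarding a null set.

### 2.5. Estimation

Let $\mathcal C$ be a class of specific representations that contains the true one. Suppose that, within each dimension, $\mathcal C$ is compact under locally uniform convergence of derivatives up to order $r$. Bounds on higher derivatives give such classes.

Let $\hat\phi$ be a regression estimator based on $n$ observations, with $\|\hat\phi-\phi\|_{L^2(X)}\le e_n$ with probability tending to one, where $e_n\to0$. Among the members of $\mathcal C$ whose regression function is within $e_n$ of $\hat\phi$, choose one of smallest dimension. Denote its dimension by $\hat d$ and its local effects by $\hat\beta$.

**Proposition 2.** *If the true model has properties (a) and (b) of Theorem 1, then $\hat d=d$ with probability tending to one, and $\hat\beta\to\beta$ in probability, uniformly on compact subsets of $\Omega$.*

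## 3. An exact criterion for a scalar index

Theorem 1 does not say which models are exceptional. For $d=1$ and a known graph, they can be described with second derivatives.

Let $G$ and $\eta$ be of class $C^\infty$, and let $N_p$, assumed nonempty, be the set of treatments that spare $Y_p$. Fix $x_0$ at which all $\alpha_p$ and $\delta_k$ are nonzero. A *null pair* is a pair $e=\{k,k'\}$ contained in some $N_p$. For disjoint null pairs $e$ and $f$, define

$$V_e=\delta_k^{-1}\partial_k-\delta_{k'}^{-1}\partial_{k'},\qquad \kappa_{ef}=V_e^{\mathrm T}(\nabla^2\eta)V_f .$$

The vector field $V_e$ trades one treatment against the other while keeping the index fixed. Form a graph on the treatments by joining the two members of each null pair, and by joining $e$ to $f$ whenever $\kappa_{ef}(x_0)\ne0$.

**Theorem 3 (Curvature criterion).** *Consider $C^\infty$ representations of $\phi$ of dimension one, on a box around $x_0$, with $\mathcal X'_q\subset\mathcal X_q$ for all $q$.*

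*(a) If $k$ is connected to $N_p$ in this graph, all of them have $\beta'_{kp}(x_0)=\beta_{kp}(x_0)$.*

*(b) Suppose $k$ is not connected to $N_p$, and each $\kappa_{ef}$ that vanishes at $x_0$ vanishes near $x_0$. Then every real number other than $\Gamma_{kp}(x_0)$ equals $\beta'_{kp}(x_0)$ for some such representation.*

The condition on $\kappa_{ef}$ in (b) excludes only a closed nowhere dense set of points.

Part (a) is constructive. Let $e=\{k,k'\}\subset N_p$ and $f=\{l,l'\}\subset N_q$ be disjoint, with $\kappa_{ef}\ne0$. The Lie bracket

$$W=[\,\Gamma_{k'p}\partial_k-\Gamma_{kp}\partial_{k'},\ \Gamma_{l'q}\partial_l-\Gamma_{lq}\partial_{l'}\,]$$

is observable, and

$$\beta_{lp}=\Gamma_{lp}+\Gamma_{lq}\,\frac{W_k\Gamma_{kp}+W_{k'}\Gamma_{k'p}}{W_l\Gamma_{lq}+W_{l'}\Gamma_{l'q}}. \tag{4}$$

The usual negative control formula $\Gamma_{lp}-\Gamma_{lq}\Gamma_{kp}/\Gamma_{kq}$ requires $X_k$ to spare $Y_q$. Formula (4) does not.

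In Example 1, take $\eta=x_1+x_2+x_3+x_4+\gamma x_1x_3$ and $x_0=0$, so that $\kappa_{\{1,2\}\{3,4\}}=\gamma$. Given the graph, all local effects at $x_0$ are identified if $\gamma\neq0$, and no active effect is identified if $\gamma=0$. Some exceptional set in Theorem 1 is therefore unavoidable.

## 4. Categorical treatments and a growing confounder

### 4.1. Identification

The counting argument has a discrete counterpart. Let each $X_k$ take finitely many values, at least two, and let every point of the product set $\Omega$ have positive probability. Let $U$ have $m\ge2$ classes, and suppose that

$$Y_p(x)=Y_p(x_{\mathcal X_p},U,\varepsilon)\in\{-1,1\},\qquad \varepsilon\text{ is independent of }(X,U). \tag{5}$$

The error $\varepsilon$ is shared, so the outcomes may be arbitrarily dependent.

For a set $S$ of outcomes, an *$S$-cell* is a maximal set of treatment vectors that agree on $\bigcup_{p\in S}\mathcal X_p$. Let $\nu(S)$ be its size. Define the $m$-vectors

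$$\mu(z)=\{\mathrm{pr}(U=u\mid X=z)\}_u,\qquad a_S(x)=\Big[E\Big\{\prod_{p\in S}Y_p(x)\,\Big|\,U=u\Big\}\Big]_u .$$

The law of $Y$ given $X=x$ is equivalent to the collection of moments $a_S(x)^{\mathrm T}\mu(x)$. Given the graph, the parameters are the first $m-1$ entries of each $\mu(z)$, and one vector $a_S$ for each nonempty $S$ and each $S$-cell. They range over a polytope with nonempty interior (Section S6), on which I use Lebesgue measure.

**Assumption 3.** (i) $\nu(\{p\})>m$ for each $p$. (ii) For each $k$, at least $m$ nonempty sets $S$ of outcomes spared by $X_k$ have $\nu(S)\ge5Km^2$.

**Theorem 4.** *Fix any graph in model (5). For almost every parameter value the following statements hold.*

*(a) Consider any model of the form (5) with at most $m$ classes, a graph satisfying Assumption 3, and the same law of $(X,Y)$. It has exactly $m$ classes and gives the true value of $E\{Y_p(x)\mid X=z\}$ for all $p,x,z$.*

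*(b) Suppose at most $m-2$ nonempty sets $S$ have $\nu(S)>m$ in the true graph. Then $E\{Y_p(x)\}$ is not identified for any $x$ and any outcome with a cause, even if the graph and $m$ are known.*

Generic identification of latent class models is usually derived from conditional independence (Allman et al., 2009); see Saha et al. (2026) for a causal application. No such independence is assumed here. The proof is closer in spirit to generic uniqueness of matrix completion (Singer and Cucuringu, 2010).

### 4.2. How many latent classes can be overcome

The two parts of Theorem 4 meet asymptotically. Let the treatments be binary and fix $0<\rho<1$. Let $\mathcal G_\rho$ be the set of graphs with $|\mathcal X_p|\le\rho K$ and $|\mathcal Y_k|\le\rho P$ for all $p,k$, and put

$$H=\frac{\log K\,\log P}{\log\{1/(1-\rho)\}} .$$

**Theorem 5 (Growing confounder).** *Fix $0<\epsilon<1$, and let $K,P\to\infty$ with $\log K\asymp\log P$. For all large $K$:*

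*(a) if $\log m\le(1-\epsilon)H$, every graph in $\mathcal G_\rho$ satisfies Assumption 3, so all mean potential outcomes are generically identified among models with graph in $\mathcal G_\rho$ and at most $m$ classes;*

*(b) if $\log m\ge(1+\epsilon)H$, then $\mathcal G_\rho$ contains graphs on which, for almost every parameter value, no $E\{Y_p(x)\}$ is identified.*

The threshold $e^H$ grows faster than any power of $K$. Rank conditions for a confounding bridge (Miao et al., 2018) cannot reach it. With binary variables they require $j\ge\log_2m$ treatments that all spare the same $j$ outcomes. If effects are present independently with probability $\rho'\in(0,\rho)$, the expected number of such blocks is at most $\{KP(1-\rho')^j\}^j$. On typical graphs the rank conditions can thus hold only when $m$ is polynomial in $K$.

## 5. Discussion

### 5.1. Implications for Hill's criterion

Multiple causation is a weaker objection to specificity than it appears. For fixed $d$, Theorem 1 allows the proportion of active effects to tend to one. It needs only $d+1$ absent effects for each treatment and for each outcome.

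The results also restore part of the empirical character of Hill's criterion. The proofs of Theorem 1(a), (b) and Theorem 4(a) use no restriction on the true graph. Outside the exceptional set, if a specific model of no more than the true dimension reproduces the observed law, then the effects it reports in those statements are correct.

### 5.2. Limitations and extensions

Theorems 1, 4 and 5 are generic statements, whereas Miao's majority rules give identification at every law in his models. His nonparametric result assumes bridge functions and completeness in place of a finite-dimensional index, so Theorem 1 does not contain it.

Theorem 3 shows that a linear index can be exceptional, and formula (4) is unstable near one. At the extreme of Assumption 1 the proof uses derivatives of order $dK$. I have proved consistency but no rate, and have not addressed computation. Section 4 concerns the population law, whose estimation over all treatment combinations would need very large samples or further structure. Inference that remains valid under weak curvature is the natural next problem.

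## Supplementary material

### S1. Proof of Proposition 1

A *derivation* of $\mathbb R$ is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. The derivations that vanish on a subfield $\mathbb F$ form a real vector space. They can take arbitrarily prescribed values on numbers that are algebraically independent over $\mathbb F$ (Lang, 2002, Chapter VIII, §5). Put $N=\binom{r+K}{r}-1$.

*Step 1: the exceptional set.* Fix a rational point $x_0\in\Omega$. The coefficients of $\pi$ are in affine bijection with the Taylor coefficients of $\eta$ at $x_0$ up to order $r$. Given $\eta(x_0)$, let $\mathbb F$ be the countable field generated by the derivatives of $G$ at $(x_0,\eta(x_0))$ up to order $r$. For almost all values of the other $dN$ Taylor coefficients, they are algebraically independent over $\mathbb F$. By Fubini's theorem, for almost every $\pi$ this holds at all rational points simultaneously. Fix such a $\pi$. The choice does not depend on the competitor.

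*Step 2: a relation among few outcomes.* Let $O$ be the dense open set on which the rank of $\alpha'$ is locally constant. The projection onto the row space of $\alpha'$ is continuous on $O$, so it suffices to prove the inclusion at rational $x_0\in O$. Suppose it fails at $x_0$.

Choose columns of $\alpha'$ that form a basis of its column space near $x_0$, and express each other column in this basis. This gives a basis of the kernel of $\alpha'(x)$ consisting of $C^{r-1}$ vectors, each supported on at most $d'+1$ outcomes. One of them, say $\lambda(x)$ with support $J$, satisfies

$$\alpha'(x)\lambda(x)=0\ \text{ near }x_0,\qquad \alpha(x_0)\lambda(x_0)\ne0 .$$

*Step 3: counting.* Let $\mathcal R$ be the ring of real polynomials in $t=(t_1,\ldots,t_K)$ modulo terms of degree above $r$. Let $\mathcal M\subset\mathcal R$ consist of those without constant term, so that $\dim\mathcal M=N$.

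Let $\xi\in\mathcal M^d$ be the Taylor polynomial of $\eta(x_0+t)-\eta(x_0)$. Let $g_p(t,w)$ be that of $G_p\{x_0+t,\eta(x_0)+w\}-\phi_p(x_0)$, of order $r$. Define $\xi'$ and $g'_p$ likewise. Both representations give $\phi$, so

$$g_p(t,\xi)=g'_p(t,\xi')\quad\text{in }\mathcal R .$$

A derivation $D$ of $\mathbb R$, acting on coefficients, is a derivation of $\mathcal R$. Suppose $D$ vanishes on $\mathbb F$ and on the coefficients of $g'_p$ for all $p\in J$. Then

$$(D\xi)^{\mathrm T}\partial_wg_p(t,\xi)=(D\xi')^{\mathrm T}\partial_wg'_p(t,\xi'),\qquad p\in J .$$

Up to degree $r-1$, the two gradients are the Taylor polynomials of the $p$th columns of $\alpha$ and $\alpha'$. Higher terms do not contribute, because $D\xi$ and $D\xi'$ have entries in $\mathcal M$. Multiply by the Taylor polynomial of $\lambda_p$ and sum over $J$. The right side vanishes, leaving

$$(D\xi)^{\mathrm T}h=0, \tag{6}$$

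where $h$ is the Taylor polynomial of $\alpha\lambda$ of order $r-1$.

Now let $D$ range over all derivations vanishing on $\mathbb F$. By Step 1, $D\xi$ ranges over all of $\mathcal M^d$. Some entry of $h$ has a nonzero constant term and is therefore invertible in $\mathcal R$. Hence the linear map $D\mapsto(D\xi)^{\mathrm T}h$ has rank $N$.

By (6), this map vanishes on a subspace whose codimension is at most the number of coefficients of the $g'_p$, $p\in J$. Each $g'_p$ has no constant term and involves at most $K^*+d'$ variables. So $N$ is at most the right side of (3), a contradiction. $\square$

### S2. Proof of Theorem 1

A specific competitor satisfies the bound $K^*=K-d'-1$. For $r=dK$,

$$\binom{r+K}{r}=(d+1)\binom{r+K-1}{r},$$

so (3) holds whenever $d'\le d$.

Apply Fubini's theorem to the constant term of $\pi$. For almost every $\pi$, the conditions of Assumption 2 hold at $(x,\eta(x))$ for almost every $x$. Fix $\pi$ with this property and that of Step 1 in Section S1. Then these conditions and the inclusion in Proposition 1 hold together on a dense set of points.

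*Parts (a) and (b).* At such a point $\alpha$ has rank $d$. Hence $d'=d$, and $\alpha$ and $\alpha'$ have the same row space. By (2), row $k$ of $\beta-\beta'=\delta'\alpha'-\delta\alpha$ equals $c^{\mathrm T}\alpha$ for some $c$. The competitor has $\beta'_{kp}=0$ for at least $d+1$ outcomes, and for these $\beta_{kp}=c^{\mathrm T}\alpha_p$. Assumption 2(ii) gives $c=0$. Thus $\beta'=\beta$ on a dense set, and everywhere by continuity.

*Part (c).* Consider the points at which $\alpha$ has rank $d$ and every $d$ rows of $\delta$ are linearly independent. Both conditions are open. The first holds almost everywhere and the second at every rational point, so these points form a dense open set. Let $x_0$ be one of them.

Near $x_0$ the matrix $\delta\alpha=\delta'\alpha'$ has rank $d$, so $\delta$ and $\delta'$ have the same column space. Therefore $\eta'$ is locally constant on the level sets of the submersion $\eta$, and $\eta'=T\circ\eta$ near $x_0$ for some $C^1$ map $T$.

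For any set $I$ of at most $K-d$ treatments, $x\mapsto(x_I,\eta(x))$ is a submersion at $x_0$, so it maps neighbourhoods onto neighbourhoods. If $k\in\mathcal X_p\setminus\mathcal X'_p$, then $\beta_{kp}=0$ by (b). Taking $I=\mathcal X_p$ shows that $\partial G_p/\partial x_k=0$ near $(x_0,\eta(x_0))$. Consequently

$$G_p(x,v)-G'_p\{x,T(v)\}$$

depends locally only on $(x_{\mathcal X'_p},v)$. It vanishes when $v=\eta(x)$. Taking $I=\mathcal X'_p$ shows that it vanishes near $(x_0,\eta(x_0))$. Substituting $v=\eta(z)$ proves (c).

*Part (d).* By (c) and analytic continuation in $z$, $\theta'(x_0,\cdot)=\theta(x_0,\cdot)$ on $\Omega$ for a dense set of $x_0$. Continuity extends this to all $x_0$. Finally, $E\{Y_p(x)\}=E\{\theta_p(x,X)\}$. $\square$

### S3. Proof of Theorem 2

Any representation $(G',\eta')$ of $\phi$ arises from a model with the same observed data: take

$$Y'_p(x)=G'_p\{x,\eta'(X)\}+Y_p-\phi_p(X).$$

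It suffices to define $G'$ near $(x_0,\eta'(x_0))$, since one can then multiply by a cutoff in the index and shrink the box.

(a) The functions $(x_{d+1},\ldots,x_K,\eta)$ are local coordinates at $x_0$. Let $G'_1$ express $\phi_1$ in these coordinates, and leave $\eta$ and the other $G_p$ unchanged. Then $Y_1$ has at most $K-d$ causes, not including $X_1$. Each treatment has at most one effect.

(b) The map $v\mapsto(G_1(x_1,v),G_2(v),\ldots,G_d(v))$ has a local inverse $v'\mapsto Q(x_1,v')$. Put $\eta'=(\phi_1,\ldots,\phi_d)$. Let $G'_p=v'_p$ for $p\le d$ and $G'_p=G_p\{Q(x_1,v')\}$ for $p>d$. This represents $\phi$. Here $X_1$ spares $Y_1,\ldots,Y_d$, and each outcome has at most one cause. $\square$

### S4. Proof of Proposition 2

With probability tending to one the true representation is eligible. Then $\hat d\le d$, and the chosen regression function is within $2e_n$ of $\phi$.

Consider any sequence in $\mathcal C$ with dimensions at most $d$ whose regression functions tend to $\phi$. Every subsequence has a further subsequence of constant dimension that converges to a specific $C^r$ representation of $\phi$. By (a) and (b), the limit has dimension $d$ and local effects $\beta$. Hence the dimensions in the sequence eventually equal $d$, and its local effects converge locally uniformly to $\beta$. $\square$

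### S5. Proof of Theorem 3 and formula (4)

Let $e,f$ be disjoint null pairs and $B=[V_e,V_f]$. The field $B$ has components only in $e\cup f$, and $B_k=-V_f(V_{e,k})$ for $k\in e$. Apply $V_f$ to the identity $\sum_{k\in e}V_{e,k}\delta_k=0$, and argue symmetrically for $f$. This gives

$$\sum_{k\in e}B_k\delta_k=\kappa_{ef},\qquad\sum_{l\in f}B_l\delta_l=-\kappa_{ef}. \tag{7}$$

*Part (a).* Put $s_k=\delta'_k/\delta_k$. For $k\in N_q$ we have $\delta'_k\alpha'_q=\delta_k\alpha_q\ne0$ near $x_0$, so $s_k=\alpha_q/\alpha'_q$. Thus $s$ has a common value $s_e$ on each null pair $e$, and $V_e\eta'=0$ near $x_0$.

It follows from (7) that $0=[V_e,V_f]\eta'=(s_e-s_f)\kappa_{ef}$. So $s(x_0)$ is constant on connected components. If $k$ is connected to $N_p$, then $s_k=\alpha_p/\alpha'_p$ at $x_0$. Hence $\delta'_k\alpha'_p=\delta_k\alpha_p$ there, and (2) gives the claim.

*Formula (4).* The two fields defining $W$ are $gV_e$ and $hV_f$ for nonvanishing functions $g,h$. So $W$ differs from $ghB$ by multiples of $V_e$ and $V_f$. By (7), the fraction in (4) equals $-\alpha_p/\alpha_q$. Since $\Gamma_{lq}=\delta_l\alpha_q$, (4) follows.

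*Part (b).* Work near $x_0$. Let $C_1,\ldots,C_c$ be the components. Let $\mathcal D_i$ consist of the vector fields that annihilate $\eta$ and have components only in $C_i$. Each $\mathcal D_i$ is closed under brackets.

The fields $V_e$ and $[V_e,V_{e'}]$, with $e,e'\subset C_i$, generate $\mathcal D_i$ over the smooth functions. Indeed, by (7), a covector $(s_k\delta_k)_{k\in C_i}$ that annihilates them at $x_0$ has constant $s_k$.

I claim that $\mathcal D=\sum_i\mathcal D_i$ is closed under brackets. Let $f$ be a null pair outside $C_i$. For $e\subset C_i$, $\kappa_{ef}$ vanishes identically, so (7) makes $[V_f,V_e]$ a combination of $V_e$ and $V_f$. The Jacobi identity then places $[V_f,[V_e,V_{e'}]]$ in the span of $\mathcal D_i$ and $V_f$. Thus $[V_f,\mathcal D]\subset\mathcal D$ for every null pair $f$. The fields $V\in\mathcal D$ with $[V,\mathcal D]\subset\mathcal D$ are closed under sums, multiplication by functions and brackets. They therefore exhaust $\mathcal D$, which proves the claim.

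By Frobenius' theorem (Lee, 2013, Theorem 19.12), a distribution of codimension $c$ that is closed under brackets annihilates $c$ local functions with independent differentials. So, for any nonzero numbers $\sigma_1,\ldots,\sigma_c$, there is a function $\eta'$ annihilated by $\mathcal D$ with $\delta'_l(x_0)=\sigma_i\delta_l(x_0)$ for $l\in C_i$.

Fix $q$ and $l\in N_q$, and use $\eta'$ as a coordinate in place of $x_l$. For another $l'\in N_q$, differentiation in $x_{l'}$ in the new coordinates is a multiple of $V_{\{l,l'\}}$, which annihilates $\phi_q$. Hence $\phi_q=G'_q(x_{\mathcal X_q},\eta')$ locally, and $(G',\eta')$ is a representation of the required kind.

If $k\in C_i$ and $N_p\subset C_j$, then at $x_0$

$$\beta'_{kp}=\Gamma_{kp}-(\sigma_i/\sigma_j)\delta_k\alpha_p .$$

For $i\ne j$ the ratio is an arbitrary nonzero number. $\square$

### S6. Proof of Theorem 4

*The parameter space.* For each class $u$, the outcome parameters range over the convex hull of the vectors $(\prod_{p\in S}y_p)_{S\ne\emptyset}$, where $y_p$ is any $\pm1$-valued function of $x_{\mathcal X_p}$. Suppose these vectors satisfy an affine relation. Changing the signs of the $y_p$ independently separates it into one linear relation for each $S$. The functions $y_p$ span all functions of $x_{\mathcal X_p}$, so their products span the indicators of all $S$-cells. The relation is therefore trivial, and the polytope has nonempty interior.

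Take an interior parameter value whose coordinates are algebraically independent over $\mathbb Q$. Almost every value is of this kind. In particular, any $m$ of the vectors $\mu(x)$ are linearly independent.

*Part (a).* Add classes of probability zero so that the competitor has $m$ classes. Put $\nu_0=5Km^2$. For each $k$, let $\mathcal S_k$ consist of $m$ sets supplied by Assumption 3(ii) for the competitor's graph.

Let $A_k(x)$ be the $(m+1)\times m$ matrix with a row of ones and the rows $a_S(x)^{\mathrm T}$, $S\in\mathcal S_k$. Define $A'_k(x)$ likewise. Then $A_k\mu=A'_k\mu'$, the matrix $A'_k$ does not depend on $x_k$, and all $m\times m$ minors of $A_k$ are nonzero.

If $A_k(x)=A'_k(x)T$ has a solution $T$, then $A'_k(x)$ has rank $m$. The solution is then unique and invertible, and $\mu'(x)=T\mu(x)$. Denote it by $T_k(x)$.

*Step 1.* For any $k,l$, the matrices $T_k(x)$ and $T_l(x)$ exist and are equal for all but a fraction $2/(5K)$ of the points $x$. For $k=l$ the fraction is $1/(5K)$.

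To see this, let $\mathbb F$ be generated by the true outcome parameters and all entries of $A'_k$ and $A'_l$. Each of the two families $\mathcal S_k,\mathcal S_l$ adds at most $m^2|\Omega|/\nu_0=|\Omega|/(5K)$ numbers. Each added number lowers the transcendence degree of the coordinates of $\mu$ by at most one. Choose a transcendence basis over $\mathbb F$ among these coordinates. Outside the stated fraction of points, it contains all $m-1$ free entries of $\mu(x)$, so the $m$ entries of $\mu(x)$ are linearly independent over $\mathbb F$.

At such a point stack $A_k,A_l$ into $A$, and $A'_k,A'_l$ into $A'$. The left kernel of $A'$ has a basis over $\mathbb F$. Each basis vector $\lambda$ satisfies $\lambda^{\mathrm T}A\mu(x)=0$, and hence $\lambda^{\mathrm T}A=0$. Thus $A=A'T$ for some $T$.

*Step 2.* Suppose $x,z$ differ only in coordinate $k$, and $T_k(x),T_k(z)$ exist. Then $A_k(x)$ and $A_k(z)$ have the same column space. The left null vector of $A_k(x)$, formed from its minors, has nonzero entries and also annihilates $A_k(z)$. If $x,z$ lay in different true $S$-cells for some $S\in\mathcal S_k$, this would express $a_S(z)$ rationally in other parameters, which is impossible. So $A_k(x)=A_k(z)$ and $T_k(x)=T_k(z)$.

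*Step 3.* Draw $x,z$ independently and uniformly from $\Omega$. Pass from $x=x^{(0)}$ to $z=x^{(K)}$ by replacing one coordinate at a time; each $x^{(k)}$ is uniform. By Steps 1 and 2, with probability at least $3/5$,

$$T_1(x^{(0)})=T_1(x^{(1)})=T_2(x^{(1)})=\cdots=T_K(x^{(K)}).$$

Hence there is one invertible $T$ such that $\mu'(z)=T\mu(z)$ for at least $3/5$ of all points $z$. Call these points *matched*.

*Step 4.* If $m+1$ matched points $x_0,\ldots,x_m$ lie in one $S$-cell of the competitor, then they lie in one true $S$-cell, and $a_S=T^{\mathrm T}a'_S$ at them.

Indeed, $a_S(x_i)^{\mathrm T}\mu(x_i)=b^{\mathrm T}\mu(x_i)$ with $b=T^{\mathrm T}a'_S$. There is a relation $\sum_ic_i\mu(x_i)=0$ with nonzero $c_i$ that are rational functions of $\mu$. So $\sum_ic_ia_S(x_i)^{\mathrm T}\mu(x_i)=0$. By algebraic independence, the sum of $c_i\mu(x_i)$ over each true cell vanishes. Any $m$ of these vectors are independent, so only one true cell occurs, and then $a_S=b$.

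*Step 5.* Let $S\in\mathcal S_k$. Suppose some treatment affected $S$ in the true graph but not in the competitor's. The true cells would split each of the competitor's $S$-cells into at least two equal parts. By Step 4, and since $\nu_0\ge2m$, at most half of each cell would be matched. This contradicts Step 3. So each of the competitor's $S$-cells lies inside a true one.

Call such a cell *sound* if it has more than $m$ matched points. Then $a_S=T^{\mathrm T}a'_S$ throughout it. Also $T^{\mathrm T}\mathbf 1=\mathbf 1$, because $\mu$ and $T\mu$ both sum to one at matched points. If the cells through $x$ are sound for all $S\in\mathcal S_k$, then $A_k(x)=A'_k(x)T$, so $x$ is matched.

*Step 6.* Let $\tau\le2/5$ be the fraction of unmatched points. Each $S\in\mathcal S_k$ has at most $\tau|\Omega|/(\nu_0-m)$ unsound cells, and each of these has at most $m$ matched points.

If an unmatched $x$ and a matched $z$ differ only in coordinate $k$, both lie in an unsound cell of some $S\in\mathcal S_k$. Draw $x$ uniformly, and obtain $z$ by redrawing coordinate $k$. Since $z$ is uniform,

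$$q_k:=\mathrm{pr}(x\text{ unmatched},\ z\text{ matched})\le\frac{m^2\tau}{\nu_0-m}\le\frac{\tau}{4K}.$$

For an indicator, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\tau(1-\tau)\le\sum_kq_k$. Thus $\tau(1-\tau)\le\tau/4$, which forces $\tau=0$.

Every point is therefore matched. The vectors $\mu'=T\mu$ span $\mathbb R^m$, so all $m$ classes of the competitor have positive probability. By Assumption 3(i) and Step 4, $a_{\{p\}}=T^{\mathrm T}a'_{\{p\}}$ everywhere. Hence $a'_{\{p\}}(x)^{\mathrm T}\mu'(z)=a_{\{p\}}(x)^{\mathrm T}\mu(z)$ for all $x,z$, as claimed.

*Part (b).* Choose $z$ outside the $\{p\}$-cell of $x$. Consider the vectors $\mathbf 1$, the $a_S(z)$ with $S\ne\emptyset$ and $\nu(S)>m$, and $a_{\{p\}}(x)$. They number at most $m$ and are linearly independent. Take $w$ orthogonal to all but the last, and not to the last. Replace $\mu(z)$ by $\mu(z)+tw$. The moments with $\nu(S)>m$ are unchanged.

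For each other $S$, the cell through $z$ has at most $m$ points, with linearly independent vectors $\mu$. A change of order $t$ in $a_S$ on that cell restores its moments. For small $t$ the new parameter is in the polytope. Keeping the law of $X$, it gives the same observed law. The vector $a_{\{p\}}(x)$ is untouched, so $E\{Y_p(x)\}$ changes by $t\,\mathrm{pr}(X=z)\,a_{\{p\}}(x)^{\mathrm T}w\ne0$. $\square$

### S7. Proof of Theorem 5

Put $q=1-\rho$.

(a) Since $\log m=O(\log^2K)$, we have $\nu(\{p\})\ge2^{qK}>m$ for large $K$.

Fix $k$, and let $J$ be the set of outcomes it spares, so that $|J|\ge qP$. Put $L=\lfloor(1-\epsilon/2)\log K/\log(1/q)\rfloor$. Draw $L$ outcomes independently and uniformly from $J$, and let $Z$ count the treatments that spare all of them. If treatment $l$ spares a fraction $f_l$ of $J$, the $f_l$ average at least $q$. By Jensen's inequality,

$$E(Z)=\sum_lf_l^L\ge Kq^L\ge K^{\epsilon/2}.$$

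Let $h=\log_2(5Km^2)=O(\log^2K)$. Since $Z\le K$, for large $K$ we have $\mathrm{pr}(Z\ge h)\ge\{E(Z)-h\}/K\ge1/K$.

Each set arises from at most $L^L$ sequences. So at least $(qP/L)^L/K$ nonempty subsets of $J$ have $\nu(S)\ge5Km^2$. The logarithm of this number is $\{1-\epsilon/2-o(1)\}H$, which exceeds $\log m$.

(b) Choose $\rho'\in(0,\rho)$, and put $q'=1-\rho'$ and $L=\lceil\log K/\log(1/q')\rceil$. If $\rho'$ is close enough to $\rho$, then $P^L\le m-2$ for large $K$.

Include each edge independently with probability $\rho'$. By Hoeffding's inequality, with probability tending to one the graph is in $\mathcal G_\rho$ and every outcome has a cause.

Put $j=\lfloor\log_2m\rfloor+1$, so that $\nu(S)>m$ exactly when at least $j$ treatments spare all of $S$. The probability that some set of $L$ outcomes has this property is at most

$$P^L\,\frac{(Kq'^L)^j}{j!}\le\frac{2^j}{j!}\to0 .$$

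Thus, with probability tending to one, every set with $\nu(S)>m$ has fewer than $L$ elements. There are at most $P^L\le m-2$ such nonempty sets, and Theorem 4(b) applies. $\square$
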